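\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of optimality for fair data-driven hiring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu and Ryzhov identified the best hiring policy that satisfies statistical parity. They showed that its empirical version, trained on $n$ records, makes a different choice with probability $\mathcal{O}(n^{-1/2})$, and with exponentially small probability once the applicants are fixed. We give an elementary proof of both bounds. The empirical decision is controlled by two bootstrap probabilities that do not involve the fitted regression, so no uniform convergence or quantile estimate is needed. The proof also removes a density lower bound from the assumptions. We include short proofs that the ideal policy is optimal and that the rate cannot be improved.
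\end{abstract}

\section{Introduction}

Suppose that we have one position to fill and $K$ people have applied. Each has qualifications $X\in\R^p$, a protected attribute $Z\in\{0,1\}$, and future performance
\begin{equation}\label{eq:reg}
Y=\beta^\top X+\varepsilon,
\end{equation}
where the noise $\varepsilon$ has mean zero and is independent of $(X,Z)$. We would like to hire someone with a high \textit{score} $\beta^\top X$, but the protected attributes should reveal nothing about who will be hired.

Zhu and Ryzhov (2022), henceforth ZR, solved this problem. Their ideal policy compares the leaders of the two subgroups against a threshold. Their empirical policy estimates $\beta$ by least squares and the threshold by the bootstrap. The main theorem about this policy (Thm.\ 4.2 of ZR) bounds the probability that it disagrees with the ideal one.

The difficulty is that the same records are used for both estimates, so the fitted scores entering the bootstrap are dependent. ZR deal with this by proving a Vapnik--Chervonenkis bound that is uniform over all coefficient vectors. They then use the bracketing entropy of the class of monotone functions to control the equation defining the threshold. Finally, they invert this equation using a lower bound on a density.

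We show that all three steps can be omitted. The argument runs as follows:
\begin{enumerate}
\item We fix the applicants. The choice of subgroup is then decided by the value of the bootstrap cdf at a single point.
\item If all fitted scores are close to the true ones, this value lies between two values of the bootstrap cdf of the \textit{true} scores. This comparison is deterministic, so reusing the data does no harm.
\item The true scores are independent, and each has little influence on these two values. The bounded differences inequality therefore applies.
\end{enumerate}
The resulting proof covers both bounds of ZR, for the same policy and under weaker assumptions. We also reprove their characterization of the ideal policy and their minimax bound (Thms.\ 3.1 and 4.3 of ZR), so that the whole optimality argument is contained here. No result of ZR is assumed.

\section{Related work}

The closest work is ZR, to whom the model, the policies and the three theorems are due.\footnote{All theorem numbers and comparisons refer to the arXiv version of June 2022. We have not consulted the text of the journal version.} We know of no other proof of their upper bound. We keep three of their ideas: a tail bound for least squares, the use of score gaps within a subgroup, and the integration of the conditional bound over the applicants. Their Thms.\ 5.2--5.4, and the empirical process theory behind them, are replaced by Lemma \ref{lem:boot} and inequality (\ref{eq:sandwich}) below. Other relevant work falls into three groups.

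\textit{1) Fair rules as shifted scores.} Our proof for the ideal policy is the multiplier argument of Neyman and Pearson (1933). Denis et al.\ (2021) use such an argument to express optimal fair classifiers as maximizers of shifted scores.

\textit{2) Plug-in rules.} Audibert and Tsybakov (2007) obtain rates for classifiers by combining a pointwise exponential inequality with a margin condition, and our proof follows that pattern. In fair prediction, Denis et al.\ (2021) and Wang et al.\ (2026) avoid dependence among fitted scores by calibrating on a separate sample. Doing so here would change the policy.

\textit{3) Elementary tools for empirical distributions.} Controlling a sample quantile through two values of the empirical cdf is classical (Serfling, 1980, Sec.\ 2.3). So are the use of monotonicity to remove an estimated parameter from an empirical cdf (see Koul, 2002) and the comparison of an average over all index tuples with one over distinct indices (Hoeffding, 1948). Our contribution is to show that these devices suffice for the hiring problem.

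\section{The ideal fair policy}\label{sec:ideal}

The \textit{pool} $(\bm X,\bm Z)$ consists of $K\ge2$ independent copies $(X^k,Z^k)$ of $(X,Z)$, with scores $S^k=\beta^\top X^k$. A policy $\pi$ maps the pool to an index in $\{1,\dots,K\}$. It is \textit{fair} if $P(\pi=k\mid\bm Z)=1/K$ for every $k$. Let $F_z$ be the cdf of $\beta^\top X$ given $Z=z$. We take the scores to be integrable and $F_0,F_1$ to be continuous. This rules out ties and ensures that the threshold below exists, as the statement in ZR presupposes.

Let $K_z$ be the number of applicants in subgroup $z$, and call the pool \textit{mixed} if $K_0,K_1\ge1$. For a mixed pool and $s\in\R^K$, define
\[
d(s)=\max_{k:Z^k=1}s_k-\max_{k:Z^k=0}s_k,\qquad D=d(S^1,\dots,S^K),\qquad \alpha=\frac{K_0}{K}.
\]
The conditional cdf of $D$ given $\bm Z$ is
\begin{equation}\label{eq:G}
G(t)=\E\Big[F_1\Big(t+\max_{k:Z^k=0}S^k\Big)^{K_1}\,\Big|\,\bm Z\Big].
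\end{equation}
It is continuous, so we can choose $q=q(\bm Z)$ with $G(q)=\alpha$. The \textit{ideal policy} $\pi^*$ hires the highest scorer of subgroup $1$ if $D\ge q$, and the highest scorer of subgroup $0$ otherwise. If the pool is not mixed, $\pi^*$ hires the highest scorer, and we set $q=0$.

\begin{thm}[Thm.\ 3.1 of ZR]
The policy $\pi^*$ is fair, and $\E(S^{\pi^*})\ge\E(S^\pi)$ for every fair policy $\pi$.
\end{thm}

\noindent\textbf{Proof:} Given $\bm Z$, the policy $\pi^*$ chooses subgroup $z$ with probability $K_z/K$, and by symmetry its members are equally likely to be hired. Thus $\pi^*$ is fair. By construction $\pi^*$ maximizes $S^k-qZ^k$ over $k$, so
\[
S^{\pi^*}-S^\pi\ge q\,(Z^{\pi^*}-Z^\pi).
\]
If $\pi$ is fair, then $\E(Z^\pi\mid\bm Z)=K_1/K=\E(Z^{\pi^*}\mid\bm Z)$, and the right-hand side has mean zero.\qed

\section{Finite-sample guarantees}

Now suppose that $\beta$ and $F_0,F_1$ must be learned from a \textit{history} $\bm H_n$. It consists of $n$ independent records $(X_m,Z_m,Y_m)$ from model (\ref{eq:reg}), and is independent of the pool. Let $n_z$ be the number of records in subgroup $z$. Section \ref{sec:emp} states the main theorem, and Section \ref{sec:lower} states the matching lower bound.

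\subsection{Empirical policy and upper bound}\label{sec:emp}

Let $\hat\beta$ be any least squares estimator of $\beta$. For a mixed pool, draw indices $m_1,\dots,m_K$ independently, with $m_k$ uniform on $\{m\le n:Z_m=Z^k\}$. We write $P_b$ for probability over these indices alone, and define
\[
\hat s=(\hat\beta^\top X_{m_k})_{k\le K},\qquad \hat G(t)=P_b\big(d(\hat s)\le t\big),\qquad \hat D=d(\hat\beta^\top X^1,\dots,\hat\beta^\top X^K).
\]
Let $\hat q$ be any $\alpha$-quantile of $\hat G$, that is,
\begin{equation}\label{eq:qhat}
\hat G(\hat q-)\le\alpha\le\hat G(\hat q).
\end{equation}
If $n_0n_1=0$, then $\hat q$ may be arbitrary. The \textit{empirical policy} $\hat\pi$ is defined like $\pi^*$, with $\hat\beta^\top X^k,\hat D,\hat q$ in place of $S^k,D,q$. This is the policy of Section 4.2 of ZR. Their proof and their algorithm use slightly different thresholds, which we cover in Section \ref{sec:variants}.

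Write $\|\zeta\|_{SG}=\inf\{t>0:\E\exp(\zeta^2/t^2)\le2\}$. We keep the labels that ZR give to the constants.

\begin{assum}\label{a1}
There are positive constants $\kappa_1,\kappa_2,\kappa_4,\kappa_5$ and $L\ge1$ such that:
\begin{itemize}
\item[i)] $P(Z=z)\ge\kappa_1$ for $z\in\{0,1\}$.
\item[ii)] The smallest eigenvalue of $\Sigma=\E(XX^\top)$ is at least $\kappa_2$.
\item[iii)] $\|X\|_2\le\kappa_4$ almost surely.
\item[iv)] $\|\varepsilon\|_{SG}\le\kappa_5$.
\item[v)] $F_0$ and $F_1$ are $L$-Lipschitz.
\end{itemize}
\end{assum}

The assumptions of ZR imply these. They include (i)--(iv), a bound $\kappa_6$ on the density of $X$ given $Z$, and a positive lower bound on the density of $D$ given $\bm Z$ on $[q-\kappa_7,q+\kappa_7]$. Since $|D|\le2\kappa_4\|\beta\|_2$, the last condition gives $\|\beta\|_2\ge\kappa_7/(2\kappa_4)$. A slab $\{a<\beta^\top x\le b\}$ meets the ball of radius $\kappa_4$ in volume at most $(2\kappa_4)^{p-1}(b-a)/\|\beta\|_2$. Hence (v) holds with $L=\max\{1,\kappa_6(2\kappa_4)^p/\kappa_7\}$. Assumption \ref{a1} itself places no lower bound on any density, and even allows $G$ to be flat at $q$.

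\begin{thm}[Thm.\ 4.2 of ZR]\label{thm:main}
Let Assumption \ref{a1} hold. There are constants $C,C',C''>0$, depending only on $p$, $K$ and the constants in that assumption, such that for every $n\ge1$,
\begin{align}
P(\hat\pi\ne\pi^*\mid\bm X,\bm Z)&\le C\exp\big(-C'n\,g(\bm X,\bm Z)\big),\label{eq:cond}\\
P(\hat\pi\ne\pi^*)&\le C''n^{-1/2}.\label{eq:uncond}
\end{align}
The function $g$ is almost surely positive and does not depend on $n$.
\end{thm}

\subsection{Matching lower bound}\label{sec:lower}

Take $K=2$, $\E(Z)=\frac12$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. Let $X$ be independent of $Z$, with $\E(XX^\top)=I_p$ and a density that depends only on $\|x\|_2$. For $\beta\ne0$, symmetry allows $q=0$, so the ideal decision is described by $I_\beta=1_{\{\beta^\top X^1\ge\beta^\top X^2\}}$. The following result is proved in the Appendix.

\begin{thm}[Thm.\ 4.3 of ZR]\label{thm:lower}
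For each $n$ there are nonzero $\beta_0,\beta_1$, of unit length if $p\ge2$, such that every $\{0,1\}$-valued rule $\phi=\phi(\bm H_n,\bm X,\bm Z)$ satisfies
\[
\max_{\beta\in\{\beta_0,\beta_1\}}P_\beta(\phi\ne I_\beta)\ge\frac{\min\{1,\sigma\}}{16\sqrt n}.
\]
\end{thm}

ZR treat Gaussian $X$. We may also take $X$ uniform on the ball of radius $\sqrt{p+2}$. For $p\ge2$, that example satisfies Assumption \ref{a1} with constants independent of $n$.

\section{Proof of the upper bound}\label{sec:proof}

Section \ref{sec:est} states two concentration bounds, whose short proofs are in the Appendix. Section \ref{sec:fixed} derives (\ref{eq:cond}) from them, and Section \ref{sec:random} derives (\ref{eq:uncond}).

\subsection{Bounds on estimation error}\label{sec:est}

Let $W=\kappa_4\|\hat\beta-\beta\|_2$. Every fitted score, in the history or in the pool, is within $W$ of the corresponding true score.

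\begin{lem}\label{lem:ols}
There is $c_1>0$, depending only on $p,\kappa_2,\kappa_4,\kappa_5$, such that $P(W>w)\le4p^2e^{-c_1nw^2}$ for $0<w\le1$.
\end{lem}

Next, fix a mixed value of $\bm Z$. Let $Q$ be the product law on $\R^K$ with marginal cdfs $F_{Z^1},\dots,F_{Z^K}$. Let $\tilde Q$ be the law, under $P_b$, of
\[
\tilde s=(\beta^\top X_{m_k})_{k\le K}.
\]
This vector uses the same indices as $\hat s$, but the true coefficients.

\begin{lem}\label{lem:boot}
Fix a Borel set $B\subseteq\R^K$ and $0<u\le1$. With probability at least $1-6e^{-\kappa_1nu^2/(4K^2)}$ over the history, we have $n_0,n_1\ge1$ and $|\tilde Q(B)-Q(B)|<u$.
\end{lem}

\subsection{Bound for a fixed pool}\label{sec:fixed}

Define the \textit{margin} of the pool by
\[
\gamma=\min\Big\{1,\ |G(D)-\alpha|,\ L\min_{j<k}|S^j-S^k|\Big\},
\]
omitting the middle term if the pool is not mixed. Given $\bm Z$, the variable $G(D)$ is uniform on $[0,1]$, and each event $\{L|S^j-S^k|\le u\}$ has probability at most $2u$ by Assumption \ref{a1}(v). Therefore
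\begin{equation}\label{eq:margin}
P(\gamma\le u)\le 2u+K(K-1)u\le K^2u,\qquad u\ge0.
\end{equation}
In particular, $\gamma>0$ almost surely.

Condition on the pool, which leaves the law of the history unchanged. Put $\eta=\gamma/(4KL)$ and, for a mixed pool, $\tilde G(t)=\tilde Q(d\le t)$. Note that $G(t)=Q(d\le t)$. Consider the following conditions on the history:
\begin{itemize}
\item[(a)] $4W\le\eta$.
\item[(b)] If the pool is mixed, then $n_0,n_1\ge1$ and $|\tilde G(t)-G(t)|<\gamma/2$ at the two points $t=D\pm\eta$.
\end{itemize}
We claim that together they imply $\hat\pi=\pi^*$.

By (a), $2W<\gamma/L\le|S^j-S^k|$ for all $j\ne k$, so the fitted and true scores rank the applicants in the same order. It remains to check that the two policies choose the same subgroup from a mixed pool. We have $|\hat D-D|\le2W$, and $|d(\hat s)-d(\tilde s)|\le2W$ for every draw of the indices. Hence
\[
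d(\tilde s)\le D-\eta\quad\Longrightarrow\quad d(\hat s)\le\hat D\quad\Longrightarrow\quad d(\tilde s)\le D+\eta,
\]
and taking $P_b$-probabilities gives
\begin{equation}\label{eq:sandwich}
\tilde G(D-\eta)\le\hat G(\hat D)\le\tilde G(D+\eta).
\end{equation}
By (\ref{eq:G}), $G$ is $KL$-Lipschitz. Thus (b) and (\ref{eq:sandwich}) yield
\[
|\hat G(\hat D)-G(D)|<\frac\gamma2+KL\eta<\gamma\le|G(D)-\alpha|.
\]
So $G(D)$ and $\hat G(\hat D)$ lie strictly on the same side of $\alpha$. If both are above, then $D>q$ and, by (\ref{eq:qhat}), $\hat D\ge\hat q$. If both are below, then $D<q$ and $\hat D<\hat q$. This proves the claim.

Since $D$, $\gamma$ and $\eta$ are fixed, we can apply Lemma \ref{lem:ols} to (a), and Lemma \ref{lem:boot} to the two sets $\{d\le D\pm\eta\}$ in (b). A union bound gives
\[
P(\hat\pi\ne\pi^*\mid\bm X,\bm Z)\le4p^2\exp\Big(-\frac{c_1n\gamma^2}{(16KL)^2}\Big)+12\exp\Big(-\frac{\kappa_1n\gamma^2}{16K^2}\Big).
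\]
This proves (\ref{eq:cond}) with $g=\gamma^2$, $C=4p^2+12$ and $C'=\min\{c_1,\kappa_1\}/(16KL)^2$.

\subsection{Bound for a random pool}\label{sec:random}

For $\lambda>0$, Tonelli's theorem and (\ref{eq:margin}) give
\[
\E\,e^{-\lambda\gamma^2}=\int_0^\infty P(\gamma\le u)\,2\lambda u\,e^{-\lambda u^2}du\le K^2\int_0^\infty2\lambda u^2e^{-\lambda u^2}du\le\frac{K^2}{\sqrt\lambda}.
\]
Taking expectations in (\ref{eq:cond}) and setting $\lambda=C'n$, we obtain (\ref{eq:uncond}) with $C''=CK^2/\sqrt{C'}$.\qed

\section{Conclusion}

For a given pool, the empirical policy of Zhu and Ryzhov makes the ideal choice as soon as the regression is accurate and two bootstrap probabilities are close to their population values. This observation yields both of their performance bounds from elementary inequalities. It also explains why no density lower bound is needed at the threshold. Where $G$ is flat, the threshold may be poorly estimated, but the difference $D$ is correspondingly unlikely to fall there.

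\begin{thebibliography}{99}
\bibitem{AT} Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \textit{Annals of Statistics}, 35(2):608--633.
\bibitem{De} Denis, C., Elie, R., Hebiri, M., and Hu, F. (2021). Fairness guarantee in multi-class classification. arXiv:2109.13642.
\bibitem{Ho} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \textit{Annals of Mathematical Statistics}, 19(3):293--325.
\bibitem{Ko} Koul, H. L. (2002). \textit{Weighted Empirical Processes in Dynamic Nonlinear Models}. Springer, 2nd edition.
\bibitem{Mc} McDiarmid, C. (1989). On the method of bounded differences. In \textit{Surveys in Combinatorics}, pages 148--188. Cambridge University Press.
\bibitem{NP} Neyman, J. and Pearson, E. S. (1933). On the problem of the most efficient tests of statistical hypotheses. \textit{Philosophical Transactions of the Royal Society A}, 231:289--337.
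\bibitem{Se} Serfling, R. J. (1980). \textit{Approximation Theorems of Mathematical Statistics}. Wiley.
\bibitem{Ts} Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.
\bibitem{Ve} Vershynin, R. (2018). \textit{High-Dimensional Probability}. Cambridge University Press.
\bibitem{Wa} Wang, W., Zhang, X., and Wong, R. K. W. (2026). Fair regression under approximate demographic parity. arXiv:2610.25796.
\bibitem{ZR} Zhu, Y. and Ryzhov, I. O. (2022). Optimal data-driven hiring with equity for underrepresented groups. arXiv:2206.09300. Journal version: \textit{Production and Operations Management} (2024), doi:10.1177/10591478231224942.
\end{thebibliography}

\section{Appendix: other forms of the empirical quantile}\label{sec:variants}

This section is not needed for the policy of Section \ref{sec:emp}. In their proof and their algorithm, ZR work with
\[
\hat T(t)=\frac1{n_0}\sum_{m:Z_m=0}\hat F_1(\hat\beta^\top X_m+t)^{K_1}\,\hat F_0(\hat\beta^\top X_m)^{K_0-1}-\frac1K,
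\]
where $\hat F_z$ is the empirical cdf of the fitted historical scores in subgroup $z$. They take $\hat q$ to be either a minimizer of $|\hat T|$ or the smallest $t$ with $\hat T(t)\ge0$. Because empirical cdfs have jumps, these choices need not satisfy (\ref{eq:qhat}). We check that Theorem \ref{thm:main} holds for them too. Only the choice of subgroup is affected.

Fix a mixed pool and an applicant $i$ with $Z^i=0$. Let $f_t(s)=\max_{k\ne i}(s_k-tZ^k)-s_i$. Conditioning on $m_i$ shows that $\hat T(t)=P_b(f_t(\hat s)\le0)-1/K$. Symmetry within subgroup $0$ gives
\[
T(t):=Q(f_t\le0)-\frac1K=\frac{G(t)-\alpha}{K_0},
\]
so $T(q)=0$ and $|T(D)|\ge\gamma/K$. Conditioning on all coordinates but $s_i$ shows that $x\mapsto Q(f_t\le x)$ is $L$-Lipschitz.

Keep (a), and replace (b) by the conclusion of Lemma \ref{lem:boot}, with $u=\gamma/(4K)$, for the four sets $\{f_t\le\pm\eta\}$, $t\in\{q,D\}$. For these $t$ and $|t'-t|\le2W$, we have $|f_{t'}(\hat s)-f_t(\tilde s)|\le4W\le\eta$. Hence
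\[
\tilde Q(f_t\le-\eta)\le\hat T(t')+\frac1K\le\tilde Q(f_t\le\eta),
\]
and so $|\hat T(t')-T(t)|<u+L\eta=\gamma/(2K)$. Taking $(t',t)=(\hat D,D)$ and $(q,q)$, we find that $\hat T(\hat D)$ has the sign of $D-q$, and that $|\hat T(\hat D)|>|\hat T(q)|$.

The function $\hat T$ is nondecreasing. If $\hat q$ is the smallest $t$ with $\hat T(t)\ge0$, then $\hat D\ge\hat q$ exactly when $\hat T(\hat D)\ge0$. If $\hat q$ minimizes $|\hat T|$, then $|\hat T(\hat q)|<|\hat T(\hat D)|$, so $\hat D-\hat q$ has the sign of $\hat T(\hat D)$. In both cases $\hat\pi$ and $\pi^*$ choose the same subgroup. The union bound and Section \ref{sec:random} then apply with different constants.

\section{Appendix: proofs}

The two lemmas rest on the following standard inequalities for independent random variables $\zeta_1,\dots,\zeta_n$ and $t>0$.

\textit{Hoeffding's inequality} (Vershynin, 2018, Thm.\ 2.6.2). If $\E\zeta_m=0$ and $\|\zeta_m\|_{SG}\le\tau$ for all $m$, then $P(|\frac1n\sum_m\zeta_m|\ge t)\le2e^{-c_0nt^2/\tau^2}$, where $c_0>0$ is an absolute constant.

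\textit{Bounded differences inequality} (McDiarmid, 1989). If changing $\zeta_m$ alone changes $f=f(\zeta_1,\dots,\zeta_n)$ by at most $b_m$, then $P(|f-\E f|\ge t)\le2\exp(-2t^2/\sum_mb_m^2)$.

\subsection{Proof of Lemma \ref{lem:ols}}

Let $h=\hat\beta-\beta$, $\hat\Sigma=\frac1n\sum_mX_mX_m^\top$ and $\xi=\frac1n\sum_mX_m\varepsilon_m$. The normal equations read $\hat\Sigma h=\xi$. Suppose that, in absolute value, every entry of $\hat\Sigma-\Sigma$ is at most $\kappa_2/(2p)$ and every entry of $\xi$ is at most $\kappa_2w/(2\kappa_4\sqrt p)$. Then
\[
\kappa_2\|h\|_2\le\|\Sigma h\|_2\le\|\xi\|_2+\|(\hat\Sigma-\Sigma)h\|_2\le\frac{\kappa_2w}{2\kappa_4}+\frac{\kappa_2}2\|h\|_2,
\]
which gives $W\le w$. Each of these $p^2+p$ entries is an average of $n$ independent centered variables with sub-Gaussian norm at most $\max\{3\kappa_4^2,\kappa_4\kappa_5\}$. By Hoeffding's inequality and $w\le1$, each violates its bound with probability at most $2e^{-c_1nw^2}$, for a suitable $c_1$. A union bound finishes the proof.\qed

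\subsection{Proof of Lemma \ref{lem:boot}}

Let $N=\min\{n_0,n_1\}$ and $\lambda=u^2/(2K^2)$. Condition on $Z_1,\dots,Z_n$, so that the scores $\beta^\top X_m$ are independent with cdfs $F_{Z_m}$. We claim that the conditional probability of failure is at most $3e^{-\lambda N}$. This bound exceeds $1$ if $\lambda N<1$, so assume $\lambda N\ge1$.

For any fixed draw of distinct indices $m_1,\dots,m_K$, the vector $\tilde s$ has law $Q$. An index is repeated with $P_b$-probability at most $K^2/N\le u^2/2\le u/2$. Hence the mean of $\tilde Q(B)$ is within $u/2$ of $Q(B)$.

A given record in subgroup $z$ is drawn with probability at most $K_z/n_z$, so changing its score changes $\tilde Q(B)$ by at most that amount. The squares of these amounts sum to $K_0^2/n_0+K_1^2/n_1\le K^2/N$. By the bounded differences inequality, $\tilde Q(B)$ differs from its mean by $u/2$ or more with probability at most $2e^{-\lambda N}$. This proves the claim.

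Finally, each $n_z$ is binomial with success probability at least $\kappa_1$, and $1-e^{-\lambda}\ge\lambda/2$ because $\lambda\le1$. Therefore
\[
\E\big(3e^{-\lambda N}\big)\le3\sum_{z}\E\,e^{-\lambda n_z}\le6\big(1-\kappa_1(1-e^{-\lambda})\big)^n\le6e^{-\kappa_1\lambda n/2},
\]
which is the stated bound.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Like ZR, we use Le Cam's two-point method. Let $\theta=\min\{1,\sigma\}/\sqrt n$. If $p\ge2$, take unit vectors $\beta_0,\beta_1$ at angle $\theta$. The projection of $X^1-X^2$ onto their span has a uniformly distributed direction, and $I_{\beta_0}\ne I_{\beta_1}$ on two arcs of the unit circle, each of length $\theta$. If $p=1$, take $\beta_0=-\beta_1=\theta/2$, so that $I_{\beta_0}\ne I_{\beta_1}$ almost surely. In both cases,
\[
P(I_{\beta_0}\ne I_{\beta_1})\ge\theta/4,\qquad\|\beta_0-\beta_1\|_2\le\theta.
\]

The Kullback--Leibler divergence between the two laws of the history is
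\[
\mathrm{KL}=\frac{n}{2\sigma^2}\,\E\Big[\big((\beta_0-\beta_1)^\top X\big)^2\Big]\le\frac12.
\]
By Pinsker's inequality (Tsybakov, 2009, Lemma 2.5), the probabilities that these laws give to any event differ by at most $\sqrt{\mathrm{KL}/2}\le\frac12$. The pool is independent of the history, and its law does not involve $\beta$. Given any pool with $I_{\beta_0}\ne I_{\beta_1}$, the events $\{\phi\ne I_{\beta_0}\}$ and $\{\phi\ne I_{\beta_1}\}$ are complementary, so the two conditional error probabilities sum to at least $\frac12$. The unconditional error probabilities therefore sum to at least $\theta/8$, and the larger is at least $\theta/16$.\qed

\end{document}
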